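# Reconstructing Bounded-Degree Networks of r-Way Interactions: A Polynomial-Time Algorithm and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

# Abstract

**Background**

ARACNE separates direct from indirect dependencies among genes after truncating their joint distribution at pairwise potentials. Its authors proposed an extension to higher orders, for which the joint tables are severely undersampled. We ask how many expression profiles such a reconstruction needs if it must also be computationally feasible.

**Results**

Consider $N$ genes with $k$ expression levels, bounded degree, and bounded potentials of order at most $r$. Loops are unrestricted. Put $\gamma=r/(2^r-2)$. For every $\varepsilon>0$ we give a polynomial-time algorithm that uses $O(k^{r-\gamma+\varepsilon}\log N)$ profiles. With high probability it reports no false edge and finds every edge whose conditional mutual information exceeds a given constant.

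For every $r\ge3$ we prove a matching lower bound for polynomial tests. There are two families of networks, whose size and bounds depend only on $r$ and $\varepsilon$, that differ in the presence of one edge. No test of degree at most $k^{\varepsilon/(4r)}$ separates them from $k^{r-\gamma-\varepsilon}$ profiles. Exhaustive search separates them from $O(k^{r-1})$ profiles.

**Conclusions**

For these networks and $r\ge3$, the worst-case sample exponent of low-degree methods is exactly $r-r/(2^r-2)$, and it is attained in polynomial time. For three-way interactions it is $5/2$. The lower bound concerns polynomial tests and does not cover every efficient algorithm.

# Background

Margolin et al. [1] define an interaction as a nonzero potential in the expansion of the logarithm of the joint distribution. They restrict ARACNE to pairs because higher marginals need many more samples, and they prove exactness for trees and certain locally tree-like networks. They also observe that a network may be recoverable while the joint tables are still undersampled. This leaves a quantitative question: with higher-order potentials and arbitrary loops, how undersampled may the tables be?

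Networks of bounded degree can now be learned in polynomial time from $O(\log N)$ samples [2–7]. For general alphabets, these methods estimate potentials or conditional probabilities entry by entry. Their guarantees therefore require at least as many samples as a table has cells. Computational obstacles are known when the data have first been reduced to low-order moments [8–10]. Here the complete profiles are available.

We show that, at every order, a polynomial-time method can succeed when almost every cell of every $r$-way table is empty. We also locate the sample size below which low-degree methods fail. The two thresholds coincide. The first comes from a recursion for the variance of an estimator, and the second from an inequality for cycles in colored simplicial complexes.

**Theoretical Background**

A *profile* is a random vector $X\in[k]^N$ with law

$$P(x)\propto\exp\sum_{|W|\le r}\phi_W(x_W).\tag{1}$$

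Let $\mathcal N(r,d,\lambda)$ be the class of such laws in which $|\phi_W|\le\lambda$ and each gene shares nonzero potentials with at most $d$ other genes. We assume no smoothness, low rank or decay of correlations. The strength of an edge is

$$J_{ij}=I\big(X_i;X_j\mid X_{[N]\setminus\{i,j\}}\big).$$

Passing to the canonical Hammersley–Clifford potentials multiplies $\lambda$ by at most $2^{r+d}$. We may therefore assume that two genes share a potential exactly when $J_{ij}>0$. Such genes are *neighbors*.

Integrals denote uniform averages over $[k]$. Densities, inner products and the $L^2$ norm $\|\cdot\|$ refer to this measure. We write $p_W$ for the density of $X_W$, and

$$\gamma=\frac r{2^r-2}\le1 .$$

**Polynomial tests**

A real statistic of $M$ independent profiles has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ profiles. This includes every polynomial of degree $D$ in the counts of contingency tables of any order. Such tests are a standard model for studying computational limits in statistics [11, 12].

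# Algorithm

For each gene $i$ and each candidate neighborhood $S$, we fit the conditional law of $X_i$ given $X_S$ by pseudo-likelihood [13]. We then check whether the fit predicts all $r$-way marginals that contain $i$. The search over neighborhoods follows [2]. The difficulty is that neither the potentials nor the marginals can be estimated.

**Marginals as the base of the potentials**

We write each fitted factor as $\psi_W=p_We^{\theta_W}$, in the spirit of iterative scaling [14], and compute only the correction $\theta_W$. In the inner product weighted by $p_W$, the gradient of the loss is $e^{\theta_W}m_W-1$, where $m_W$ collects the indirect influences on $W$. Every factor enters $m_W$ through an average. It therefore suffices to know the factors in a weak norm.

**Noise reduction**

For $x,y\in[k]^r$ and $\omega\in\{0,1\}^r$, let $x^\omega$ have coordinate $y_c$ where $\omega_c=1$ and $x_c$ elsewhere. The dual function and box norm of a table $u$ are [15, 16]

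$$\mathsf Tu(x)=\int\prod_{\omega\ne0}u(x^\omega)\,dy,\qquad \|u\|_\square=\langle u,\mathsf Tu\rangle^{1/2^r}.\tag{2}$$

Suppose that the entries of $u$ are estimated with variance $k^\beta$. Formula (2) multiplies $2^r-1$ entries and averages $k^r$ products. Its critical variance term has exponent $(2^r-1)\beta-r$, which is below $\beta$ exactly when $\beta<\gamma$.

The dual function is also the gradient of $2^{-r}\|u\|_\square^{2^r}$. Approximating $u$ in box norm thus reduces, by gradient descent, to approximating less noisy tables, and we can recurse. Replacing sparse tables by bounded ones, and using dual functions to do so, are ideas from additive combinatorics [16–18].

**Edge selection**

A candidate $S$ is accepted if all its estimated residuals are small. We report the intersection of the accepted sets as the neighborhood of $i$. Appendix A specifies each step and proves the following theorems.

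**Theorem 1.** *Fix $r\ge2$, $d$, and $\lambda,\alpha,\varepsilon>0$. There is an algorithm, polynomial in $k$ and $N$, that takes $O(k^{r-\gamma+\varepsilon}\log N)$ independent profiles from any $P\in\mathcal N(r,d,\lambda)$ and returns a graph. With probability at least $1-N^{-2}$, this graph contains every pair with $J_{ij}\ge\alpha$ and no pair with $J_{ij}=0$.*

**Theorem 2.** *Fix also $N$, a pair $ij$, and $\delta>0$. There is a statistic $f$ of $O(k^{r-\gamma+\varepsilon})$ profiles, of degree bounded independently of $k$, such that for every $P\in\mathcal N(r,d,\lambda)$,*

$$\mathbb Ef^2\le\delta\ \text{ if }J_{ij}=0,\qquad \mathbb E(f-1)^2\le\delta\ \text{ if }J_{ij}\ge\alpha.$$

**Algorithmic Complexity**

The algorithm uses $O(N^{d+r}k^{d+2r}\log N)$ arithmetic operations. The parameters $\alpha$, $\lambda$ and $\varepsilon$ affect only the constant in this bound.

# Results

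**Comparative Algorithms**

For pairwise networks, constrained logistic regression has a guarantee of order $k^4\log(Nk)$ samples [6]. Higher orders are treated in [4, 7]. These works measure an edge by its largest potential entry, which forces $k^2$ samples already for $r=2$ [6]. We measure it by information, as ARACNE does. Under this criterion Theorem 1 goes polynomially below the table size $k^r$ at every order.

**Synthetic Networks**

For $r\ge3$, no polynomial test of low degree improves the exponent.

**Theorem 3.** *Fix $r\ge3$ and $0<\varepsilon<1$. There are constants $N,d,\lambda,\alpha,k_0,C>0$ and, for every sufficiently large multiple $k$ of $k_0$, two finitely supported priors $\Pi_0,\Pi_1$ on $N$-gene networks in $\mathcal N(r,d,\lambda)$, with the following properties.*

*(a) $J_{12}=0$ throughout $\Pi_0$, and $J_{12}\ge\alpha$ throughout $\Pi_1$.*

*(b) Draw a network from $\Pi_b$ and then $M\le k^{r-\gamma-\varepsilon}$ profiles from it. Every statistic $f$ of degree at most $k^{\varepsilon/(4r)}$ satisfies*

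$$|\mathbb E_1f-\mathbb E_0f|\le Ck^{-\varepsilon/8}\left(\sqrt{\operatorname{Var}_0f}+\sqrt{\operatorname{Var}_1f}\right).$$

*(c) Exhaustive search determines $b$ with probability at least $0.9$ from $O(k^{r-1})$ profiles.*

In these networks each expression level consists of an address and a bounded number of bits. For typical addresses, the bits of any $k^{\varepsilon/(4r)}$ profiles have exactly the same law under both priors. The priors differ by a parity that can be moved away from any small set of genes, as in the construction of Cai, Fürer and Immerman [19]. This parity changes an indirect coupling between genes 1 and 2, and a direct edge compensates for the change. Secret sharing [20] conceals the mechanism. Appendices B and C give the proof.

**Table 1.** Exponents of $k$.

| Order $r$ | 3 | 4 | 5 |
|---|---|---|---|
| Cells in an $r$-way table | 3 | 4 | 5 |
| Algorithm and low-degree lower bound | 5/2 | 26/7 | 29/6 |
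| Exhaustive search in Theorem 3 | 2 | 3 | 4 |

# Discussion

The obstruction in Theorem 3 begins at order three. The construction needs the $r$-cube to stay connected after two opposite vertices are removed, and this fails for $r=2$. In that case Theorem 1 needs only $k^{1+\varepsilon}\log N$ profiles. The pairwise truncation in [1] was chosen for statistical reasons, and these results give evidence of a computational reason as well.

For $r=3$, the exponent $5/2$ also marks a transition in the size of the smallest cycles of two-dimensional complexes [21]. For general $r$, the ratio $(2^r-2)/r$ appears in the balanced lower bound theorem [22, 23]. Appendix B proves the relative form that we need.

There are three limitations. First, low-degree lower bounds are evidence of computational hardness but do not imply it [24]. Second, the constants are very large, and those of Theorem 3 depend on $\varepsilon$. We do not propose the algorithm for present expression datasets. Third, we do not determine the behavior at the exponent $r-\gamma$ itself.

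# Conclusions

In networks of bounded degree with bounded $r$-way potentials, edges of fixed strength can be found in polynomial time from $k^{r-r/(2^r-2)+\varepsilon}\log N$ profiles, whatever the loops. For $r\ge3$ this exponent is optimal among low-degree methods, even on examples for which far fewer profiles contain the answer.

# Appendices

## Appendix A – Proofs of Theorems 1 and 2

We may assume $\varepsilon<\gamma$. Constants, and the word "bounded", may depend on the fixed parameters and on requested accuracies, but never on $k$, $N$ or $P$.

Each gene occurs in at most $2^d$ potentials. Its conditional density given any other genes is therefore bounded above and away from zero. The same holds for $p_W$ when $|W|$ is bounded.

We use two standard facts. First, $\|\cdot\|_\square$ is a norm. If $|W|=r$ and each $f_l$ omits at least one variable of $W$, the Gowers–Cauchy–Schwarz inequality [15, 17] gives

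$$\Big|\int u(x_W)\prod_lf_l(x)\,dx\Big|\le\|u\|_\square\prod_l\|f_l\|_\infty.\tag{3}$$

Second, consider projected gradient descent for a convex function $F$ on a convex set of diameter at most $A$. Suppose that the approximate gradients have norm at most $G$ and error at most $\xi$. With step $A/(G\sqrt t)$, the average $\bar g$ of $t$ iterates satisfies

$$F(\bar g)\le\min F+AG/\sqrt t+A\xi.\tag{4}$$

This follows by applying the usual regret bound [25] to the approximate gradients. Our convex sets are boxes. Projection is then entrywise clipping in every weighted $L^2$ norm.

### Tables that can be estimated

A *batch* consists of $n=\lceil k^{r-\gamma+\varepsilon}\rceil$ profiles. A *table* is a bounded function of at most $d+2r$ variables in $[k]$, determined by $P$.

A table $u$ has *level $\beta$* if, for every $\delta>0$, there is an estimator $\hat u$ such that for all $P$ in the class,

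$$\|\mathbb E\hat u-u\|_\infty\le\delta,\qquad |\operatorname{Cov}(\hat u(x),\hat u(x'))|\le C\big(k^\beta\mathbf 1_{x=x'}+k^{-\varepsilon}\big).\tag{5}$$

The estimator must be a polynomial of bounded degree in the counts of boundedly many batches, computable in $O(k^{d+2r})$ operations. A table of level $-\varepsilon$ is *accessible*. For accessibility, it suffices that each entry of the estimator have variance $O(k^{-\varepsilon})$. Whenever we combine estimators, we use independent copies on fresh batches.

**Lemma 1.**

*(a) Fixed continuous entrywise functions of boundedly many accessible tables are accessible. So are their averages over some of the variables.*

*(b) Let $v,w$ be accessible tables on an $r$-set $W$. Then $p_Wv$ has level $\gamma-\varepsilon$. Adding $w$ preserves any level $\beta\ge-\varepsilon$.*

*(c) If a table $u$ on $r$ variables has level $\gamma-\varepsilon$, then the scalar $\|u\|$ is accessible.*

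*(d) If $V_0\subseteq V$, $|V_0|=r-1$, and $v(y,x_V)$ is accessible, then so is $\int p_Vv\,dx_{V\setminus V_0}$.*

*Proof.* (a) Approximate the function uniformly by a polynomial on a compact set containing the values. Evaluate each monomial on independent estimators. A product of boundedly many independent variables with bounded means and variances $O(k^{-\varepsilon})$ has variance $O(k^{-\varepsilon})$. Averaging preserves this bound.

(b) The empirical density of a batch has covariance
$$\big(k^rp_W(x)\mathbf 1_{x=x'}-p_W(x)p_W(x')\big)/n.$$
Multiplying by, or adding, an independent estimator of an accessible table preserves (5).

(c) The inner product of two independent estimators of $u$ has variance $O(k^{2(\gamma-\varepsilon)-r}+k^{-\varepsilon})=O(k^{-\varepsilon})$. Apply (a) to take the square root.

(d) Average $k^{r-1}\mathbf 1\{X_{V_0}=x_{V_0}\}\hat v(y,X_V)$ over a fresh batch. The expected variance given $\hat v$ is $O(k^{r-1}/n)=O(k^{-\varepsilon})$. The conditional mean also has variance $O(k^{-\varepsilon})$. ∎

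**Lemma 2.** *If $u$ has level $\beta\le\gamma-\varepsilon$, then $\mathsf Tu$ has level $\beta-\varepsilon$.*

*Proof.* Use an independent estimator for each factor in (2). The mean is $\mathsf T(\mathbb E\hat u)$, which is uniformly close to $\mathsf Tu$. Expanding the product bounds the covariance at $x,x'$ by

$$Ck^{-\varepsilon}+C\sum_{\Omega\ne\emptyset}k^{\beta|\Omega|}\Pr_{y,y'}\big[x^\omega=x'^{\,\omega}\text{ for all }\omega\in\Omega\big],$$

where $\Omega\subseteq\{0,1\}^r\setminus\{0\}$. Let $j$ be the size of the union of the supports of the vectors in $\Omega$. The probability is at most $k^{-j}$. Convexity and the cases $j=1,r$ give

$$\gamma2^{j-1}\le j,\qquad\gamma(2^j-2)\le j\qquad(1\le j\le r).$$

Suppose $x_c\ne x'_c$ for some $c$. A nonzero term then has $\omega_c=1$ throughout $\Omega$, so $|\Omega|\le2^{j-1}$. Hence $\beta|\Omega|-j\le-\varepsilon$.

Suppose $x=x'$. For $|\Omega|=1$ the exponent is at most $\beta-1$. For $2\le|\Omega|\le2^j-1$ it is at most
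$$\beta+(\gamma-\varepsilon)(|\Omega|-1)-j\le\beta-\varepsilon.\qquad∎$$

**Lemma 3.** *Let $\psi$ be a table on $r$ variables, of level $\beta\le\gamma-\varepsilon$, with entries in a fixed compact interval $I$. For every $\delta>0$ there is an accessible table $g$ with entries in $I$ such that*

$$\|g-\psi\|_\square\le\delta,\qquad\|g\|^2\le\|\psi\|^2+\delta.$$

*Proof.* We use induction on $\lceil\beta/\varepsilon\rceil$. If $\beta\le-\varepsilon$, take $g=\psi$.

Otherwise, let $u$ be any table of level $\beta$. By Lemma 2 the induction hypothesis applies to $\mathsf Tu$, with any accuracy $\delta'$. By (3), the resulting accessible table $v$ satisfies

$$\|v-\mathsf Tu\|^2=\|v\|^2-\|\mathsf Tu\|^2+2\langle\mathsf Tu-v,\mathsf Tu\rangle\le C\delta',$$

where $C$ depends only on $r$ and the bound on $u$. Thus $\mathsf Tu$ has accessible approximations of any accuracy in $L^2$.

Now minimize the convex function
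$$F(g)=\|\psi-g\|_\square^{2^r}+\tau\|g\|^2$$
over tables with entries in $I$, starting from a constant table. Its gradient is $-2^r\mathsf T(\psi-g)+2\tau g$. If an iterate $g$ is accessible, then $\psi-g$ has level $\beta$. The gradient therefore has an accessible approximation, and the next iterate is accessible by Lemma 1(a).

By (4), boundedly many steps give an accessible $g$ with $F(g)\le F(\psi)+\tau^2=\tau\|\psi\|^2+\tau^2$. Both conclusions follow for small $\tau$. ∎

### Fitting a neighborhood

Append $r-1$ independent uniform dummy genes to every profile. Fix a gene $i$. A *candidate* $S$ consists of the dummies and at most $d$ real genes other than $i$. Let $\mathcal W$ be the family of $r$-sets $W$ with $i\in W\subseteq S\cup\{i\}$.

For positive tables $\psi=(\psi_W)_{W\in\mathcal W}$, and for any $r$-set $U\ni i$, put $V=(S\cup U)\setminus\{i\}$ and

$$Z_\psi=\int\prod_{W\in\mathcal W}\psi_W\,dx_i,\qquad m_U(\psi)=\int\frac{p_V}{Z_\psi}\prod_{W\in\mathcal W\setminus\{U\}}\psi_W\;dx_{V\setminus U}.$$

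**Lemma 4.** *If the entries of $\psi$ and $\psi'$ are bounded above and away from zero, then*
$$\|m_U(\psi)-m_U(\psi')\|\le C\max_W\|\psi_W-\psi'_W\|_\square^{1/2}.$$

*Proof.* It suffices to change one factor $\psi_W$, by a table $u$. The quantity $\|Z_\psi-Z_{\psi'}\|^2$ is the integral of $u$ against the other factors and $Z_\psi-Z_{\psi'}$. Each of these omits a variable of $W$, so (3) bounds it by $C\|u\|_\square$. This controls the change of denominator.

If $W\ne U$, the numerator also changes, and contributes a table $\Delta(x_U)$. Then $\|\Delta\|^2$ is the integral of $u$ against $\Delta$, the other factors, and $p_V/Z_{\psi'}$. The last of these omits $x_i$. The others omit a variable of $W$ because they live on different $r$-sets. Apply (3) again. ∎

Now set $\psi_W=p_We^{\theta_W}$ with $\|\theta_W\|_\infty\le B$, and let $\pi_\theta=\prod_W\psi_W/Z_\psi$. Choose the constant $B$ so that the true conditional law of $X_i$ has this form whenever $S$ contains all neighbors of $i$. The loss

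$$L(\theta)=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X_{-i})\,\|\,\pi_\theta(\cdot\mid X_S)\big)=\text{const}-\sum_W\langle p_W,\theta_W\rangle+\mathbb E\log Z_\psi$$

is convex. In the inner product $\sum_W\int p_Wh_Wh'_W$, its gradient is $(e^{\theta_W}m_W-1)_W$. Define the residuals

$$e_U=\begin{cases}\|e^{\theta_U}m_U-1\|,&U\in\mathcal W,\\ \|m_U-p_U\|,&U\notin\mathcal W.\end{cases}$$

**Lemma 5.** *There is a constant $C_1$ with $C_1^{-1}\max_Ue_U^2\le L\le C_1\max_Ue_U$. Moreover $L\ge J_{ij}$ for every $j\notin S\cup\{i\}$.*

*Proof.* Let $q_U$ be the density of $X_U$ after $X_i$ is resampled from $\pi_\theta$. It equals $\psi_Um_U$ for $U\in\mathcal W$ and $m_U$ otherwise. Thus $e_U$ and $\|p_U-q_U\|$ agree up to constant factors.

Both densities are bounded, so $\|p_U-q_U\|^2\le C\,\mathrm{KL}(p_U\|q_U)\le CL$ by data processing.

Next, $L$ is at most the symmetrized divergence $\mathbb E\int(P-\pi_\theta)\log(P/\pi_\theta)\,dx_i$, where $P$ denotes the true conditional density. The normalizing terms integrate to zero. What remains is a sum of boundedly many inner products of some $p_U-q_U$ with a bounded table.

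Finally, $J_{ij}$ is the least loss among all conditional laws that do not depend on $x_j$. ∎

*Proof of Theorem 1.* If $\theta$ is accessible, each $\psi_W$ has level $\gamma-\varepsilon$. Lemma 3 supplies accessible substitutes $g_W$, bounded above and away from zero. By Lemma 1(a,d), $m_U(g)$ is accessible. By Lemma 4, it approximates $m_U(\psi)$ in $L^2$ to any required accuracy.

Run projected gradient descent from $\theta=0$ with these approximations. Every iterate is accessible. By (4), boundedly many steps bring $L$ within any prescribed constant of its minimum. That minimum is zero if $S$ contains all neighbors of $i$.

Put $\tau=\alpha/(8C_1)$, and make the optimization error at most $\tau^2/C_1$. By Lemma 1 there are accessible scalars $R_U(S)$ within $\tau$ of $e_U$. Let $R(S)=\max_UR_U(S)$. Lemma 5 gives

- $R(S)\le2\tau$ if $S$ contains all neighbors of $i$;
- $R(S)\ge7\tau$ if $S$ omits a gene $j$ with $J_{ij}\ge\alpha$.

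An average of boundedly many independent estimators determines $R_U(S)$ within $\tau$ with probability $3/4$. Take the median of $O(\log N)$ such averages. With probability at least $1-N^{-2}$, the result is within $\tau$ for all $O(N^{d+r})$ triples $(i,S,U)$. The same batches serve every triple.

Accept $S$ if its estimated score is at most $4\tau$. The true neighborhood is accepted, and every accepted set contains all $j$ with $J_{ij}\ge\alpha$. The real genes in the intersection of the accepted sets therefore have the required properties. ∎

*Proof of Theorem 2.* For fixed $N$, the scalar $\min_{S\not\ni j}R(S)$ is accessible. Compose it with a continuous function that equals $0$ up to $2\tau$ and $1$ from $7\tau$. Average enough independent estimators of the result, each with small bias. Finally average over the dummy genes, which increases neither the degree nor the mean squared error. ∎

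## Appendix B – Counting Vertices in Colored Cycles

Let the vertices of a complex have $r$ colors. A *facet* has one vertex of each color, and a *ridge* is a facet with one vertex removed. The *boundary* $\partial A$ of a set of facets consists of the ridges lying in an odd number of them. A *cycle* has empty boundary, and a *circuit* is a minimal nonempty cycle.

The boundary vectors over $\mathbb F_2$ define a matroid on any family of facets, with repetitions allowed. Two elements lie in the same *component* if some circuit contains both. Rank is additive over components, and a cycle meets each component in a cycle.

We use Fogelsanger's theorem: *the graph of a minimal nonempty simplicial 2-cycle over $\mathbb F_2$ is generically rigid in $\mathbb R^3$* [26, 27]. The use of rigidity on triples of colors comes from [22, 23]. The induction over links is the McMullen–Perles–Walkup method (see [28]).

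**Lemma 6.** *Let $\Gamma$ be a circuit and $\emptyset\ne\Gamma_0\subsetneq\Gamma$. If $w$ vertices of $\Gamma$ lie in no facet of $\Gamma_0$, then*
$$|\Gamma\setminus\Gamma_0|\ge1+w/\gamma.$$

*Proof.* Call a face *old* if it lies in a facet of $\Gamma_0$, and *new* otherwise. For $r=2$, the new edges form paths, and each path has one more edge than it has interior vertices. Let $r\ge3$.

*Links.* The link of a vertex is a cycle on $r-1$ colors. If it is a disjoint union of two nonempty cycles, split the vertex into two copies, one for each part. The result is a cycle. It is minimal because any subcycle projects to a subcycle of $\Gamma$. The number of facets is unchanged and $w$ does not decrease. Splitting must terminate, so we may assume that every vertex link is a circuit.

*New edges.* Fix three colors, and let $\Gamma'$ be the set of triangles of $\Gamma$ with these colors. Let $Y$ be a component of $\Gamma'$, and take the facets of $\Gamma$ whose triangle lies in $Y$. These facets form a cycle, as we check for the two kinds of ridge.

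- A ridge containing all three colors retains all of its facets or none.
- For any other ridge, fix its vertices of the remaining $r-3$ colors. The triangles that complete these to a facet form a cycle, and so does their intersection with $Y$.

Minimality gives $Y=\Gamma'$. Thus $\Gamma'$ is a union of circuits through one common triangle. Their graphs are rigid and share three vertices, so the graph of $\Gamma'$ is rigid.

If this graph has $v$ vertices, of which $v_0\ge3$ are old, its rigidity matrix has rank $3v-6$. The old edges contribute at most $3v_0-6$. Hence it has at least $3(v-v_0)$ new edges. Summing over triples of colors, the number $E$ of new edges of $\Gamma$ satisfies $2E\ge3(r-1)w$.

*New facets.* Put $a=(2^{r-1}-2)/(r-1)$, and let $E_x$ count the new edges at $x$. Apply the induction hypothesis to the link of $x$.

- If $x$ is new, treat one facet of its link as old. Then $x$ lies in at least $2+a(E_x-r+1)=aE_x-(2^{r-1}-4)$ new facets.
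- If $x$ lies in both old and new facets, it lies in at least $1+aE_x$ new facets.
- For all other vertices, $E_x=0$.

There are at least $r$ vertices of the second kind, because the common boundary $\partial\Gamma_0=\partial(\Gamma\setminus\Gamma_0)$ is nonempty and so contains two distinct ridges. Summing over $x$ gives

$$r|\Gamma\setminus\Gamma_0|\ge2aE-(2^{r-1}-4)w+r\ge(2^r-2)w+r.\qquad∎$$

**Lemma 7.** *A component $Y$ has at most $r-\gamma+\gamma\operatorname{rank}Y$ vertices.*

*Proof.* Equality holds for one facet. Given a nonempty proper subset $Y_0$, choose a circuit $\Gamma$ meeting both $Y_0$ and its complement, with $\Gamma\setminus Y_0$ minimal. Then $\Gamma\setminus Y_0$ is a circuit of the contraction by $Y_0$, so adding it raises the rank by $|\Gamma\setminus Y_0|-1$. By Lemma 6 it adds at most $\gamma$ times as many vertices. If $\Gamma$ consists of two copies of one facet, it adds none. Repeat until $Y_0=Y$. ∎

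## Appendix C – Proof of Theorem 3

Put $\ell=\lceil8r^2/\varepsilon\rceil$ and $D=k^{\varepsilon/(4r)}$.

### The complex of genes

Let $H$ be obtained from a loopless multigraph by placing $\ell$ new nodes on every edge. We specify the multigraph later. The genes are the pairs $(h,c)$, where $h$ is a node and $c\in[r]$ is a color.

The $r$ genes of a node form a facet, its *cap*. For each edge $hh'$, the $2^r$ facets on the genes of $h$ and $h'$ form a circuit, its *cell*. A cell consists of two caps and $2^r-2$ *sides*. For a set $V$ of nodes, let $K[V]$ consist of their caps and the cells of the edges within $V$.

**Lemma 8.** *A boundary that uses only genes of nodes in $V$ is the boundary of a subset of $K[V]$. The cells span all cycles.*

*Proof.* Write the boundary as $\partial A$, and consider a cell with an end outside $V$. Each ridge meeting both ends lies in exactly two sides and is absent from $\partial A$. These ridges connect all sides of the cell, since the $r$-cube minus two opposite vertices is connected for $r\ge3$. So $A$ contains all of those sides or none. In the first case, add the cell to $A$ modulo 2.

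After these changes, a cap outside $V$ cannot belong to $A$, since its ridges would lie in $\partial A$. The case $V=\emptyset$ gives the second claim. ∎

### Dependencies among profiles

Give every gene of every profile an independent uniform *address* in $[k/k_0]$. For a set $S$ of profiles, define the number of coincidences

$$\kappa(S)=\sum_{\text{genes}}\big(|S|-\text{number of distinct addresses of that gene in }S\big).$$

Call the addresses *good* if $\kappa(S)<(r-\gamma-\varepsilon/2)|S|$ whenever $1\le|S|\le D$. When the addresses in $S$ are revealed in order, each repeats an earlier one with probability at most $Dk_0/k$. For large $k$, a union bound gives

$$\Pr(\text{not good})\le\sum_{n\ge1}\Big[M2^N(Dk_0/k)^{r-\gamma-\varepsilon/2}\Big]^n=O(k^{-\varepsilon/4}).\tag{6}$$

A *dependency* on $S$ is a family of boundaries $(B_m)_{m\in S}$ that cancels modulo 2 after each ridge of $B_m$ is labeled with its addresses in profile $m$.

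**Lemma 9.** *Suppose the addresses are good and $|S|\le D$. Then $S$ can be partitioned into clusters so that every dependency on $S$ restricts to a dependency on each cluster. All dependencies on a given cluster are supported on one set of at most $\ell$ nodes.*

*Proof.* We use induction on $n=|S|$. Let $V_m$ be the set of nodes with a gene whose address in profile $m$ recurs in another profile of $S$. Then

$$\sum_m|V_m|\le2\kappa(S)\le2rn.\tag{7}$$

In any dependency, $B_m$ is supported on $V_m$. By Lemma 8 it bounds a subset of $K[V_m]$.

Consider the matroid of all pairs $(m,F)$ with $F\in K[V_m]$, where vertices are genes labeled with their addresses. Let it have $q$ components and $v$ vertices. Let the graph $H[V_m]$ have $c_m$ connected components, $E_m$ edges, and cycle rank $\beta_m=E_m-|V_m|+c_m$.

Cells are circuits, so the facets of each connected component of $H[V_m]$ lie in one matroid component. Join profile $m$ to that matroid component. This defines a bipartite multigraph with $n+q$ vertices and $\sum c_m$ edges. If it is disconnected, every dependency splits accordingly, and we apply the induction hypothesis to the parts. We may therefore assume $\sum c_m\ge n+q-1$.

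Each cell gives an independent relation, so $K[V_m]$ has rank at most $|V_m|+(2^r-3)E_m$. Since $\gamma(2^r-3)=r-\gamma$, Lemma 7 gives

$$v\le(r-\gamma)q+\sum_m\big(r|V_m|+(r-\gamma)(\beta_m-c_m)\big).$$

Consequently

$$\kappa(S)\ge r\sum_m|V_m|-v\ge(r-\gamma)\Big(n-1-\sum_m\beta_m\Big).$$

Cycles of $H$ use whole subdivided edges, so $\beta_m\le|V_m|/\ell$. Goodness and (7) now give
$$\varepsilon n/2<r+2r^2n/\ell\le r+\varepsilon n/4.$$
Hence $n<4r/\varepsilon$ and $\sum|V_m|\le\ell$, and $S$ is a single cluster. ∎

### A weight that depends on a concealed parity

Put $n=\ell+1$ and $c_0=4^{-n}$. The formula

$$\mu(\tau)=2^{-n}\Big(1-c_0+c_0\prod_{j=1}^n(1-2\tau_j)\Big)$$

defines a law on $\{\pm1\}^n$ whose probabilities are multiples of $2^{-3n}$. We can therefore choose functions $f_j:\mathbb F_2\times\mathbb F_2^{3n}\to\mathbb F_2$ so that, for uniform $\zeta$, the signs $(-1)^{f_j(e,\zeta)}$ are jointly uniform when $e=0$ and have law $\mu$ when $e=1$.

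Put $Z(0)=1$ and $Z(1)=1-c_0$. Since $\mathbb E_\mu\prod_j(1+x_j\tau_j)=1-c_0+c_0\prod_j(1-2x_j)$,

$$\mathbb E_\zeta\prod_j\big(1+x_j(-1)^{f_j(e,\zeta)}\big)=Z(e)\quad\text{whenever some }x_j=\tfrac12.\tag{8}$$

Let $Q=\ell(3n+1)+1$. For $q\in\mathbb Z_Q$, take independent uniform $\xi_q\in\mathbb F_2$ and $\zeta_q\in\mathbb F_2^{3n}$. Given *offsets* $b_q\in\mathbb F_2$, define the *shares*

$$y_q=(\xi_{q-1}+\xi_q+b_q,\ \zeta_q).$$

They sum to $(b,\sum_q\zeta_q)$, where $b=\sum_qb_q$. Each $f_j$ is a polynomial of degree at most $3n+1$, so we can write

$$f_j\Big(\sum_qy_q\Big)=\sum_{I\subseteq\mathbb Z_Q,\ |I|=3n+1}f_{j,I}(y_I).$$

Call $p=(j,I)$ a *party* of *block* $j$. Give each unordered pair of parties in a block an independent uniform mask bit $u_{pp'}$. Define

$$o_p=f_{j,I}(y_I)+\sum_{p'}u_{pp'},\qquad Y_p=1+\eta(-1)^{o_p},\qquad\eta^{\binom Q{3n+1}}=\tfrac12,\quad 0<\eta<1.$$

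The individual bits of $\xi$, $\zeta$ and $u$ are the *sources*. A party *reads* its masks and the sources of its shares.

**Lemma 10.** *For every set $A$ of at most $\ell$ parties,*
$$\mathbb E\Big[\prod_{p\notin A}Y_p\ \Big|\ \text{sources read by }A\Big]=Z(b).$$

*Proof.* Expand the product within block $j$, and average over the masks joining parties outside $A$. Only the empty and the full term survive. The block contributes $1+x_j(-1)^{f_j(b,\sum\zeta_q)}$, where $x_j$ is determined by the outputs $o_p$ of its parties in $A$.

Some block avoids $A$ and has $x_j=1/2$. Some $\zeta_q$ is not read by $A$, so $\sum\zeta_q$ is conditionally uniform. Apply (8). ∎

### Realizing the weight on the complex

The multigraph has one node for each source and each party. It has one edge, a *wire*, for each use of a source by a party. A bit $\xi_q$ used in two shares of the same party gets two wires. Let genes 1 and 2 belong to the nodes of $\xi_1$ and $\xi_2$, respectively. They lie in no common facet. Give them extra bits $z_1,z_2$.

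Give each ridge $\rho$ a binary vector $t_\rho$ with a coordinate $0$ and a coordinate $w$ for each wire. Put $s_F=\sum_{\rho\subset F}t_\rho$, and write $s_h$ for the value on the cap of $h$. Coordinate $0$ of a source cap is that source bit.

By Lemma 8, uniform $t$ makes $s$ uniform subject to a zero sum on each cell. Thus the caps are independent and uniform. Given the caps, the sides of different cells are independent, and uniform subject to their sums.

Let wire $w$ have nodes $h_0,\dots,h_{\ell+1}$, from source to party. Its *checks* are the following bits:

- $s_F^0$ for each side $F$ of its first $\ell$ cells;
- $s^0_{h_\ell}+s^w_{h_\ell}$;
- $s_F^w$ for each side $F$ of its last cell.

For $q=1,2$, modify every wire that supplies $\xi_q$ to share $q$. Add $z_q$ to the check on one side of its first cell that contains gene $q$.

Given the source caps and $z$, all checks are independent and uniform. The *received bit* $s^w_{h_{\ell+1}}$ equals the source bit plus the sum of the checks, plus $z_q$ on a modified wire.

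Give each check $x$ the factor $1+\eta_1(-1)^x$. Each wire then acts as a binary symmetric channel whose noise tends to zero as $\eta_1\to1$. Regard $Y_p$ as a function of the bits sent on its wires. Let $\widetilde Y_p$ be its preimage under the product of these channel operators. Since $Y_p\ge1-\eta$, we can fix $\eta_1<1$ so that every $\widetilde Y_p$ is positive. Give the cap of $p$ the factor $\widetilde Y_p$, evaluated at its received bits.

The wires and cap of a party form its *gadget*. Given the source caps and $z$, different gadgets are independent under uniform $t$. The product of the factors of gadget $p$ has conditional mean $Y_p$, with $z_1,z_2$ added to $b_1,b_2$.

Finally include the direct factor

$$\frac{Z(z_1+z_2)}{Z(z_1+z_2+b)},\tag{9}$$

which is $1$ when $b=0$. The normalized product of all factors is a law of $(t,z)$. Denote it by $\nu_0$ when all offsets vanish, and by $\nu_{1,q}$ when only $b_q$ is $1$.

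**Lemma 11.** *(a) The laws $\nu_{1,q}$ are translates of one another in $t$.*

*(b) For every set $V$ of at most $\ell$ nodes there is a $q$ such that $(z,(s_F)_{F\in K[V]})$ has the same law under $\nu_0$ and $\nu_{1,q}$.*

*Proof.* (a) Flip the source bit $\xi_q$. On each wire $w$ leaving it, flip coordinate $0$ at $h_1,\dots,h_\ell$ and coordinate $w$ at $h_\ell,h_{\ell+1}$. Restore the sums of the last two cells using unchecked coordinates of their sides. This change of $s$ comes from a translation of $t$. It preserves every check and flips exactly the bits received from $\xi_q$. Channel operators commute with translations, so its effect is to flip $b_q$ and $b_{q+1}$.

(b) For each node of $V$, choose a party whose gadget contains it or which reads it. This gives a set $A$ of at most $\ell$ parties. Choose a share $q$ that none of them uses.

Fix $z$, the caps of the sources read by $A$, and the gadgets of $A$. Average out everything else. By Lemma 10, the other gadgets contribute $Z(z_1+z_2+b)$. Together with (9), this is $Z(z_1+z_2)$. The remaining factors belong to $A$ and do not involve $b_q$. ∎

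### The two priors

The state of a gene consists of its address and $\log_2k_0$ bits, where $k_0$ is a sufficiently large power of two. For each ridge $\rho$, one of its genes stores a vector $\sigma_\rho$. Genes 1 and 2 also store $z_1$ and $z_2$. Unused bits are independent and uniform.

For each ridge, draw a uniformly random vector-valued function $\mathrm{pad}_\rho$ of its $r-1$ addresses $a_\rho$. Substitute

$$t_\rho=\sigma_\rho+\mathrm{pad}_\rho(a_\rho)$$

into the factors of $\nu_0$ or of $\nu_1:=\nu_{1,1}$. This defines $\Pi_0$ and $\Pi_1$.

Every factor other than (9) depends on the genes of one facet. All factors are bounded above and away from zero, and the number of genes does not depend on $k$. The networks therefore lie in $\mathcal N(r,d,\lambda)$ for suitable constants. For fixed pads, the addresses are uniform and independent of $(t,z)$, which has law $\nu_b$.

*Proof of Theorem 3.* (a) Under $\Pi_0$, genes 1 and 2 share no factor. Under $\Pi_1$, given all other genes, the law of $(z_1,z_2)$ has odds ratio $(1-c_0)^{-4}$ and probabilities bounded away from zero. It is thus a constant distance from every product law. Data processing gives $J_{12}\ge\alpha$ for a constant $\alpha>0$.

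(b) Condition on good addresses and fix at most $D$ profiles. We compare the Fourier coefficients of their bits under the two priors. Let $\chi_m$ be a character of $z$, and let $B_m$ be a vector-valued function on ridges. Averaging over the pads shows that

$$\mathbb E_b\prod_m\chi_m(z^{(m)})(-1)^{\langle B_m,\sigma^{(m)}\rangle}$$

vanishes unless the addressed ridges cancel. In that case it equals $\prod_m\hat\nu_b(\chi_m,B_m)$, where $\hat\nu_b$ denotes the Fourier transform.

The law $\nu_b$ depends on $t$ only through $s$. The product therefore vanishes unless each coordinate of each $B_m$ is a boundary. So we may assume that each coordinate of $(B_m)$ is a dependency.

Consider one cluster of Lemma 9, with node set $V$. Its boundaries sum to zero, so translating $\nu_1$ leaves its part of the product unchanged. By Lemma 11(a), we may replace $\nu_1$ on this cluster by the law $\nu_{1,q}$ that Lemma 11(b) provides for $V$. By Lemma 8, each $\langle B_m,t\rangle$ is a function of $(s_F)_{F\in K[V]}$. Its coefficients under $\nu_0$ and $\nu_{1,q}$ are therefore equal.

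Multiplying over clusters shows that the bits of the chosen profiles have the same conditional law under both priors. The addresses also have the same law. Hence $\mathbb E_0[f\mid\text{good}]=\mathbb E_1[f\mid\text{good}]$ for every $f$ of degree at most $D$. By Cauchy–Schwarz,

$$\big|\mathbb E_bf-\mathbb E_b[f\mid\text{good}]\big|\le\sqrt{\operatorname{Var}_bf\cdot\frac{\Pr(\text{not good})}{\Pr(\text{good})}}.$$

The claim follows from (6).

(c) Each prior is supported on $\exp O(k^{r-1})$ networks. By the proof of (a), every network of one family is a constant total variation distance from every network of the other. Minimum-distance selection in a finite class achieves any constant accuracy with a number of samples logarithmic in the size of the class [29]. ∎
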